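\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\vp}{\varphi}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\fa}{\mathfrak a}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{Short Proofs of the Shape Design Approximation and of a Carleman Estimate for a Degenerate Parabolic Equation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Yang and Zhong approximate degenerate elliptic and parabolic problems by problems on smaller domains, and deduce an interior Carleman estimate for $\partial_t+\partial_x(x^\al\partial_x)$ on $(0,1)$ with $0<\al<1$. We give short, mutually independent proofs of both results. The Carleman estimate, with the same weight, comes from one multiplier, chosen so that the gradient term is positive on the whole interval. The proof needs no approximation of the domain, no Hardy inequality, no Caccioppoli inequality and no estimate of second derivatives, and it covers $0<\al<2$ without distinction of cases. The shape design approximation is treated as a Galerkin scheme. For a bounded coercive form satisfying a Poincar\'e inequality, this gives strong convergence in the energy norm with no compactness argument.
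\end{abstract}

\section{Introduction}

Equations whose ellipticity is measured by a vanishing weight are usually posed in weighted Sobolev spaces; see \cite{FKS}. Let $\Om\subset\R^N$ be a bounded domain, and let $w\in C(\overline\Om)$ be positive in $\Om$. It may vanish on any part of $\partial\Om$. Let $A$ be a measurable real matrix function such that, for some $\Lambda>0$,
\begin{equation}\label{ell}
A\zeta\cdot\zeta\ge\Lambda w|\zeta|^2,\qquad |A\zeta|\le\Lambda^{-1}w|\zeta|\qquad\text{a.e. in }\Om,\text{ for all }\zeta\in\R^N.
\end{equation}
We assume the Poincar\'e inequality
\begin{equation}\label{P}
\int_\Om u^2\,dx\le C\int_\Om w|\nabla u|^2\,dx\qquad\text{for all }u\in C_0^\infty(\Om),
\end{equation}
which Lemma \ref{L:P} verifies for the weights of interest. Two problems are attached to $A$. One is elliptic:
\begin{equation}\label{E1}
\begin{cases}
-\Div(A\nabla\vp)=f&\text{in }\Om,\\
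\vp=0&\text{on }\partial\Om.
\end{cases}
\end{equation}
The other is parabolic, on $Q=\Om\times(0,T)$:
\begin{equation}\label{E2}
\begin{cases}
\partial_t\vp-\Div(A\nabla\vp)=f&\text{in }Q,\\
\vp=0&\text{on }\partial\Om\times(0,T),\\
\vp(0)=\vp_0&\text{in }\Om.
\end{cases}
\end{equation}

Guo, Yang and Zhong \cite[Theorems 3.1 and 3.2]{GYZ} show that the solutions are weak limits, and local strong $L^2$ limits, of solutions on subdomains that avoid the degenerate boundary. They call this the shape design approximation. Its main use there is \cite[Theorem 4.2]{GYZ}. This states that, for $\Om=(0,1)$, $0<\al<1$, an interval $\om\Subset\Om$ and all $s\ge1$, the weak solutions of the Dirichlet problem for $\vp_t+(x^\al\vp_x)_x=g$ satisfy
\begin{equation}\label{goal}
\iint_Q\big(s\Theta x^\al\vp_x^2+s^3\Theta^3x^{2-\al}\vp^2\big)e^{2s\xi}
\le C\iint_Qg^2e^{2s\xi}+Cs^3\iint_{\om\times(0,T)}\Theta^3\vp^2e^{2s\xi}.
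\end{equation}
The weights $\Theta$ and $\xi$ are recalled in Section \ref{S4}. Here and below we omit $dx$ and $dt$.

Estimates of this kind go back to \cite{FI} for uniformly parabolic equations and to \cite{ACF,CMV} for degenerate ones. Weights glued together inside $\om$ appear in \cite{AAF,DLV}, which use other weight functions and also treat strong degeneracy. The closest proofs, those of \cite{DLV,GYZ}, meet two obstacles after the main integration by parts. The first is a negative gradient term inside $\om$. It is removed by a Caccioppoli inequality in \cite{DLV}, and by a second derivative estimate and a cut-off in \cite{GYZ}. The second is a zero order term that does not vanish at $x=0$. Both papers absorb it by Hardy's inequality, which forces a separate argument at $\al=1$ in \cite{DLV}. Moreover, \cite{GYZ} computes on $(1/k,1)$, and uses interior regularity and compactness to let $k\to\infty$.

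Our main purpose is to prove \eqref{goal}, for every $0<\al<2$, without these steps (Theorem \ref{T:main}). Three observations suffice.
\begin{itemize}
\item[(i)] Both leading terms carry the same coefficient $\kappa(x)$. A zero order term in the multiplier changes it to $\kappa+\mu$ for the gradient and to $\kappa-\mu$ for the function. With $\mu=(c-\kappa)^+$ and a small $c>0$, no negative gradient term arises, and the loss is part of the observation.
\item[(ii)] The identity $\int v^2=-2\int xvv_x$ bounds the troublesome zero order term by the two leading terms.
\item[(iii)] The only boundary term on the degenerate side has a good sign at every small $x=\e$. It can be dropped before $\e\to0$, so no trace at $0$ is needed.
\end{itemize}
We also prove the two approximation theorems under \eqref{ell} and \eqref{P}, with strong convergence in the energy norm (Theorems \ref{T:ell} and \ref{T:par}).

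The tools are not new. Conjugating and splitting the operator is the method of \cite{FI}. The weight is that of \cite{GYZ}, whose profile near $0$ comes from \cite{ACF,CMV}. Adjusting the zero order part of a multiplier is a familiar device; see \cite{FI,Fu} and, for a degenerate operator, \cite{ADV}. The identity in (ii) is the one behind Weyl's proof of the uncertainty principle, and \cite[Lemma 2.2]{YZ} uses it to obtain a Poincar\'e inequality. Section \ref{S3} is C\'ea's argument \cite{Cea} and its usual parabolic analogue; related convergence results on varying domains are in \cite{CtE,VV}. Our contribution is the choice of $\mu$ and its combination with (ii) and (iii).

The plan is as follows. Section \ref{S2} fixes the spaces and the notion of solution. Section \ref{S3} treats the approximation. Section \ref{S4}, which does not use Section \ref{S3}, proves the Carleman estimate and null controllability. Section \ref{S5} contains closing comments.

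\section{Solution spaces}\label{S2}

\subsection{Degenerate elliptic case}

Let $H=L^2(\Om)$, and let $V=H_0^1(\Om;w)$ be the closure of $C_0^\infty(\Om)$ for the norm $(\int_\Om w(u^2+|\nabla u|^2))^{1/2}$. Put
\[
\|u\|_V^2=\int_\Om w|\nabla u|^2,\qquad \fa(u,y)=\int_\Om A\nabla u\cdot\nabla y.
\]
Since $w$ is bounded, \eqref{P} shows that $\|\cdot\|_V$ is an equivalent norm on $V$ and that $V\subset H$ continuously. By \eqref{ell}, $\fa$ is bounded and coercive on $V$. For an open set $O\subset\Om$, let $V(O)$ be the closure of $C_0^\infty(O)$ in $V$. Functions on $O$ are always extended by zero. We take source terms in $L^2$, which contains the space $L^2(\,\cdot\,;w^{-1})$ used in \cite{GYZ}.

\begin{definition}
Let $f\in H$. The \emph{weak solution} of \eqref{E1} on $O$ is the function $\vp\in V(O)$ such that $\fa(\vp,y)=\int_Ofy$ for all $y\in V(O)$.
\end{definition}

It exists and is unique by the Lax--Milgram theorem. The next lemma is standard.

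\begin{lemma}\label{L:P}
Inequality \eqref{P} holds in each of the following cases:
\begin{itemize}
\item[(a)] $N\ge2$ and $w^{-N/2}\in L^1(\Om)$, in particular for Muckenhoupt weights $w\in A_{1+2/N}$;
\item[(b)] $N=1$ and $w^{-1}\in L^1(\Om)$, in particular for $w\in A_2$;
\item[(c)] $\Om=(0,1)$ and $w=x^\al$ with $0<\al<2$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (a), the Sobolev and H\"older inequalities give
\[
\|u\|_H\le C\|\nabla u\|_{L^{2N/(N+2)}}\le C\|w^{-N/2}\|_{L^1}^{1/N}\|u\|_V.
\]
In case (b), $|u|\le\int_\Om|u'|\le\|w^{-1}\|_{L^1}^{1/2}\|u\|_V$. In case (c), $\|u\|_H^2=-2\int_0^1xuu'\le2\|u\|_H\|u\|_V$.
\end{proof}

\begin{remark}
This covers the setting of \cite{GYZ}. That paper assumes $w\in A_{1+2/N}$, and it uses $w\in A_2$ through its Lemmas 2.1 and 2.4. For $N=1$ the class $A_3$ alone would not suffice: if $A=w=(x(1-x))^{3/2}$ on $(0,1)$, then $1\in V$ and uniqueness fails for \eqref{E1}. For symmetric $A$, \eqref{ell} is the ellipticity condition of \cite{GYZ}. In general, its second half supplies the boundedness of $\fa$ that the Lax--Milgram theorem requires there too.
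\end{remark}

\subsection{Degenerate parabolic case}

With $L^2(O)$ as pivot space, let
\[
W(O)=L^2(0,T;V(O))\cap H^1(0,T;V(O)'),\qquad W=W(\Om).
\]
We use two facts of the abstract variational theory \cite[Chapters 1 and 3]{LM}. First, $C^\infty([0,T];V(O))$ is dense in $W(O)$, the embedding $W(O)\subset C([0,T];L^2(O))$ is continuous, and $\frac d{dt}\|u\|_H^2=2\langle u_t,u\rangle$ for $u\in W(O)$. Second, for $F\in L^2(0,T;V(O)')$ and $u_0\in L^2(O)$ there is exactly one $u\in W(O)$ with
\begin{equation}\label{var}
\langle u_t,y\rangle+\fa(u,y)=\langle F,y\rangle\quad\text{for all }y\in V(O)\text{ and a.e. }t,\qquad u(0)=u_0.
\end{equation}
Taking $y=u(t)$ gives an estimate whose constants do not depend on $O$:
\begin{equation}\label{energy}
\|u(t)\|_H^2+\Lambda\int_0^t\|u\|_V^2\le\|u_0\|_H^2+\Lambda^{-1}\int_0^t\|F\|_{V(O)'}^2.
\end{equation}

\begin{definition}\label{D:par}
Let $f\in L^2(Q)$ and $\vp_0\in H$. The \emph{weak solution} of \eqref{E2} on $O$ is the solution of \eqref{var} with $F=f|_{O\times(0,T)}$ and $u_0=\vp_0|_O$.
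\end{definition}

A weak solution in the sense of \cite{GYZ} lies in $L^2(0,T;V)$, and its equation puts its time derivative in $L^2(0,T;V')$. Hence the two notions agree.

\section{Approximation}\label{S3}

Let $\Om_k\subset\Om$ be open sets such that
\begin{equation}\label{exh}
\text{each compact subset of $\Om$ lies in $\Om_k$ for all large $k$.}
\end{equation}
The domains of \cite{GYZ} qualify, since they contain $\{x\in\Om:\dist(x,\Gamma)>1/k\}$ for a fixed $\Gamma\subset\partial\Om$.

\subsection{Degenerate elliptic case}

\begin{theorem}\label{T:ell}
Assume \eqref{ell}, \eqref{P} and \eqref{exh}, and let $f\in L^2(\Om)$. Let $\vp$ and $\vp_k$ be the weak solutions of \eqref{E1} on $\Om$ and on $\Om_k$. Then $\vp_k\to\vp$ strongly in $V$, and hence in $L^2(\Om)$ and $L^2(\Om;w)$.
\end{theorem}

\begin{proof}
Let $z\in C_0^\infty(\Om)$. For large $k$ we have $\vp_k-z\in V(\Om_k)$, so $\fa(\vp-\vp_k,\vp_k-z)=0$. Therefore
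\[
\Lambda\|\vp-\vp_k\|_V^2\le\fa(\vp-\vp_k,\vp-z)\le\Lambda^{-1}\|\vp-\vp_k\|_V\|\vp-z\|_V.
\]
Thus $\limsup_k\|\vp-\vp_k\|_V\le\Lambda^{-2}\|\vp-z\|_V$, and the right side can be made arbitrarily small.
\end{proof}

\subsection{Degenerate parabolic case}

\begin{theorem}\label{T:par}
Assume \eqref{ell}, \eqref{P} and \eqref{exh}, and let $f\in L^2(Q)$ and $\vp_0\in L^2(\Om)$. Let $\vp$ and $\vp_k$ be the weak solutions of \eqref{E2} on $\Om$ and on $\Om_k$. Then
\[
\vp_k\to\vp\quad\text{strongly in }X=C([0,T];H)\cap L^2(0,T;V).
\]
\end{theorem}

\begin{proof}
The polynomials $z=\sum_{j=0}^nt^jz_j$ with $z_j\in C_0^\infty(\Om)$ are dense in $W$. Indeed, by the Weierstrass theorem and the definition of $V$, they approximate every element of $C^\infty([0,T];V)$ in $C^1([0,T];V)$.

Fix such a $z$ and put $r=\vp-z$. For large $k$ all the $z_j$ are supported in $\Om_k$. Then $\vp_k-z$ solves \eqref{var} on $\Om_k$ with
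\[
u_0=r(0)|_{\Om_k},\qquad \langle F,y\rangle=\int_\Om(f-z_t)y-\fa(z,y)=\langle r_t,y\rangle+\fa(r,y).
\]
By \eqref{energy}, $\|\vp_k-z\|_X\le C\|r\|_W$, with $C$ independent of $k$ and $z$. Also $\|r\|_X\le C\|r\|_W$. Hence $\limsup_k\|\vp_k-\vp\|_X\le C\|\vp-z\|_W$, and the right side can be made arbitrarily small.
\end{proof}

These two theorems contain all the convergence statements of \cite[Theorems 3.1 and 3.2]{GYZ}. Neither a compact embedding nor the condition $\vp_0\in H^1(\Om)$ is required.

\section{Carleman estimate for the 1-d degenerate parabolic equation}\label{S4}

From now on $\Om=(0,1)$ and $A=w=x^\al$ with $0<\al<2$. We study
\begin{equation}\label{back}
\begin{cases}
\vp_t+(w\vp_x)_x=g&\text{in }Q,\\
\vp(t)\in V&\text{for a.e. }t\in(0,T),\\
\vp(T)=\vp_T&\text{in }\Om,
\end{cases}
\end{equation}
with $g\in L^2(Q)$ and $\vp_T\in H$. Weak solutions are defined by reversing time in Definition \ref{D:par}. For $\al<1$ this is the Dirichlet problem of \cite{GYZ}. For every $\al$, membership in $V$ is the only boundary condition we use.

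Let $Lu=(wu')'$ on $D=\{u\in V:(wu')'\in H\}$, and give $D$ the graph norm. We have two rules of integration by parts:
\begin{align}
\int_0^1(Lu)\,y&=-\int_0^1wu'y' &&(u\in D,\ y\in V),\label{green}\\
-2\int_0^1\beta yy'&=\int_0^1\beta'y^2 &&(y\in V,\ \beta\text{ Lipschitz on }[0,1],\ \beta(0)=0).\label{parts}
\end{align}
Both are clear for $y\in C_0^\infty(\Om)$. They extend to $V$ by continuity, the second because $|\beta|\le Cx\le C\sqrt w$. By the same density argument, a bounded locally Lipschitz function $\chi$ on $\Om$ with $w(\chi')^2$ bounded is a bounded multiplier of $V$.

\medskip
\noindent\textbf{The weight.} Let $\om=(a,b)$ with $0<a<b<1$, and put $a_1=\frac{2a+b}3$, $b_1=\frac{a+2b}3$. As in \cite{GYZ}, fix $\eta\in C[0,1]\cap C^3(0,1)$, positive in $(0,1)$, with
\[
\eta=x^{2-\al}\ \text{ on }(0,a_1],\qquad \eta=(1-x)x^{-\al}\ \text{ on }[b_1,1),
\]
and set
\[
\Theta=[t(T-t)]^{-4},\qquad \psi=\eta-2\max\eta<0,\qquad \xi=\gamma\Theta\psi.
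\]
The parameters $s,\gamma>0$ enter the exponent only through $\lambda=s\gamma$. We write
\[
\tau(t)=\lambda\Theta(t),\qquad \rho=e^{\tau\psi}=e^{s\xi}.
\]
In the estimates below, $C$ depends only on $\al,a,b,T$ and the fixed function $\eta$. Since $\Theta$ has a positive lower bound, $|\Theta'|\le C\Theta^{5/4}$ and $|\Theta''|\le C\Theta^{3/2}$, we have
\begin{equation}\label{time}
\tau+|\tau'|+|\tau''|\le C\lambda^{-1}\tau^2.
\end{equation}
Define
\[
h=w\eta',\qquad q=w(\eta')^2,\qquad \kappa=h'+w\eta''=2h'-\frac{\al h}x.
\]
Differentiating $q=h\eta'$ gives $q'=\kappa\eta'$, so $hq'=\kappa q$. Outside $(a_1,b_1)$ these functions are explicit:
\[
\begin{array}{llll}
\text{on }(0,a_1]:& h=(2-\al)x,& q=(2-\al)^2x^{2-\al},&\kappa=(2-\al)^2;\\[3pt]
\text{on }[b_1,1]:& h=\al-1-\al/x\le-1,\quad& q=h^2/w\ge1,&\kappa\ge\al.
\end{array}
\]

\medskip
\noindent\textbf{The multiplier.} Put
\begin{equation}\label{mu}
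c=\min\{\al,(2-\al)^2\}\le1,\qquad \mu=\max\{c-\kappa,0\},\qquad m=h'+\mu.
\end{equation}
The functions $h'$ and $\kappa$ are constant on $(0,a_1]$ and $C^1$ on $(0,1]$. Hence $\mu$ and $m$ are Lipschitz on $[0,1]$, and $w\eta''$ is bounded. Also $\mu=0$ outside $(a_1,b_1)$. The explicit formulas now give, on $(0,1)$,
\begin{gather}
\kappa+\mu\ge c,\qquad(\kappa-\mu)q\ge c^2x^{2-\al}-C\mathbf 1_\om,\label{signs}\\
|h|+w|m'|\le Cx,\qquad q+\mu+\mu^2\le Cx^{2-\al}.\label{sizes}
\end{gather}

Let $\vp\in H^1(0,T;D)$, and set $g=\vp_t+L\vp$, $v=\rho\vp$ and $p=wv_x$. Then $p=\rho w\vp_x+\tau hv$, and differentiation gives
\begin{equation}\label{conj}
v_t=\rho\vp_t+\tau'\psi v,\qquad p_x=\rho L\vp+2\tau hv_x+\tau h'v-\tau^2qv.
\end{equation}
The function $w(\psi')^2=q$ is bounded, and for each $j$ we have $\tau^j\rho\to0$ uniformly as $t\to0$ or $t\to T$. Therefore $\tau^jv\in H_0^1(0,T;V)$ for each $j$. Since $|h|\le C\sqrt w$, \eqref{conj} shows that $v\in L^2(0,T;D)$. These two properties make all the integrals below converge, and no terms appear at $t=0$ or $t=T$.

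With $U=\tau^2q-\tau'\psi$, we can write \eqref{conj} as
\begin{equation}\label{split}
P_1v+P_2v=\rho g-\tau\mu v,\qquad P_1v=v_t-2\tau hv_x-\tau mv,\qquad P_2v=p_x+Uv.
\end{equation}
We multiply $P_2v$ by the three terms of $P_1v$.

\medskip
\emph{Step 1: the term $v_t$.} By \eqref{green}, $\iint_Qp_xv_t=-\frac12\int_0^T\frac d{dt}\|v\|_V^2=0$. Hence
\[
\iint_Q(P_2v)\,v_t=-\frac12\iint_QU_tv^2=\iint_Q\Big(\frac12\tau''\psi-\tau\tau'q\Big)v^2.
\]

\emph{Step 2: the term $-2\tau hv_x$.} Fix $t$ with $v(t)\in D$, so that $p\in H^1(0,1)$. Note that $hv_x=\eta'p$ and $\eta'(1)=-1$. For $0<\e<a_1$ we have $\eta'(\e)>0$, and so
\[
-2\int_\e^1p_x\,hv_x=-\int_\e^1\eta'(p^2)_x=\int_\e^1\eta''p^2+p(1)^2+\eta'(\e)p(\e)^2\ge\int_\e^1(w\eta'')\,wv_x^2.
\]
The first and last integrands are integrable on $(0,1)$, so we may let $\e\to0$. Next, $hU$ vanishes at $x=0$ and has the bounded derivative
\[
(hU)_x=\tau^2(h'+\kappa)q-\tau'(h'\psi+q).
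\]
Thus \eqref{parts} applies with $\beta=hU$. Together these facts give
\[
\iint_Q(P_2v)(-2\tau hv_x)\ge\iint_Q\Big[\tau(w\eta'')\,wv_x^2+\tau^3(h'+\kappa)qv^2-\tau\tau'(h'\psi+q)v^2\Big].
\]

\emph{Step 3: the term $-\tau mv$.} By \eqref{green} with $y=mv$,
\[
\iint_Q(P_2v)(-\tau mv)=\iint_Q\Big[\tau m\,wv_x^2+\tau m'wvv_x-\tau^3mqv^2+\tau\tau'm\psi v^2\Big].
\]

We add the three results and use $m=h'+\mu$ and $\kappa=h'+w\eta''$:
\begin{equation}\label{key}
\iint_QP_1v\,P_2v\ge\iint_Q\Big[\tau(\kappa+\mu)\,wv_x^2+\tau^3(\kappa-\mu)\,qv^2+R\Big],
\end{equation}
where
\[
R=\tau m'wvv_x+\frac12\tau''\psi v^2+\tau\tau'(\mu\psi-2q)v^2.
\]

\subsection{Estimation}

Let
\[
E=\tau x^\al v_x^2+\tau^3x^{2-\al}v^2.
\]
By \eqref{parts} with $\beta=x$ and the inequality of arithmetic and geometric means,
\begin{equation}\label{unc}
\iint_Q\tau^2v^2\le2\iint_Q\tau^2x|vv_x|\le\iint_QE.
\end{equation}
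With \eqref{time} and \eqref{sizes}, this bounds every error term:
\begin{equation}\label{err}
\iint_Q\big(|R|+\tau^2\mu^2v^2\big)\le\frac C\lambda\iint_Q\big(\tau^2x|vv_x|+\tau^2v^2+\tau^3x^{2-\al}v^2\big)\le\frac C\lambda\iint_QE.
\end{equation}
By \eqref{split},
\[
P_1v\,P_2v\le\tfrac14(\rho g-\tau\mu v)^2\le\rho^2g^2+\tau^2\mu^2v^2.
\]
Inserting this, \eqref{signs} and \eqref{err} in \eqref{key}, we obtain
\[
\Big(c^2-\frac C\lambda\Big)\iint_QE\le\iint_Q\rho^2g^2+C\iint_{\om\times(0,T)}\tau^3v^2.
\]
Choose $\gamma_0\ge1$ so that the factor on the left is at least $c^2/2$ for $\lambda\ge\gamma_0$. Finally, $\rho\vp_x=v_x-\tau\eta'v$ gives
\[
\tau w\rho^2\vp_x^2\le2\tau wv_x^2+2\tau^3qv^2\le CE.
\]
In view of \eqref{unc}, we have proved the following.

\begin{theorem}\label{T:reg}
Let $0<\al<2$. There are $\gamma_0\ge1$ and $C>0$, depending only on $\al,a,b,T$ and $\eta$, such that for all $\lambda\ge\gamma_0$ and all $\vp\in H^1(0,T;D)$, with $g=\vp_t+L\vp$ and $\tau=\lambda\Theta$,
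\begin{equation}\label{carl}
\iint_Q\big(\tau x^\al\vp_x^2+\tau^2\vp^2+\tau^3x^{2-\al}\vp^2\big)e^{2\tau\psi}
\le C\iint_Qg^2e^{2\tau\psi}+C\iint_{\om\times(0,T)}\tau^3\vp^2e^{2\tau\psi}.
\end{equation}
\end{theorem}

\subsection{Approximation}

A spectral truncation carries the estimate over to weak solutions.

\begin{theorem}\label{T:main}
Let $0<\al<2$, $g\in L^2(Q)$ and $\vp_T\in L^2(\Om)$. The weak solution of \eqref{back} satisfies \eqref{carl} for all $\lambda\ge\gamma_0$. In particular, for each fixed $\gamma\ge\gamma_0$, inequality \eqref{goal} holds for all $s\ge1$, with a constant depending only on $\al,a,b,T,\eta$ and $\gamma$.
\end{theorem}

\begin{proof}
By \eqref{green}, $-L$ is the nonnegative self-adjoint operator in $H$ associated with the closed form $\|\cdot\|_V^2$. Thus $V$ is the domain of $(-L)^{1/2}$ and $\|u\|_V=\|(-L)^{1/2}u\|_H$. Let $\Pi_n$ be the spectral projection of $-L$ for $[0,n]$. By the spectral theorem, the $\Pi_n$ are contractions that converge strongly to the identity, both in $H$ and in $V$. The range of $\Pi_n$ lies in $D$, and the norms of $H$ and $D$ are equivalent on it.

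Put $\vp_n=\Pi_n\vp$. Testing \eqref{back} with $\Pi_ny$, $y\in H$, gives
\[
\partial_t\vp_n+L\vp_n=\Pi_ng.
\]
Hence $\vp_n\in H^1(0,T;D)$, and Theorem \ref{T:reg} applies to it. By dominated convergence, $\vp_n\to\vp$ in $L^2(0,T;V)$ and $\Pi_ng\to g$ in $L^2(Q)$. For fixed $\lambda$ the weights $\tau^je^{2\tau\psi}$ are bounded, so \eqref{carl} passes to the limit. Taking $\lambda=s\gamma$ gives \eqref{goal}.
\end{proof}

With $0<\al<1$, $\gamma=\gamma_0$ and $\eta$ chosen once for given $\al,a,b$, this is \cite[Theorem 4.2]{GYZ}, and the constant depends only on $\al,a,b,T$. The usual duality argument now gives null controllability.

\begin{corollary}
Let $\Om=(0,1)$ and $A=x^\al$ with $0<\al<2$. For every $u_0\in L^2(\Om)$ there is $f\in L^2(\om\times(0,T))$, with $\|f\|_{L^2}\le C\|u_0\|_H$, such that the weak solution $u$ of \eqref{E2} with source $\mathbf 1_\om f$ and initial value $u_0$ satisfies $u(T)=0$.
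\end{corollary}

\begin{proof}
Let $\vp$ solve \eqref{back} with $g=0$, and take $\lambda=\gamma_0$ in \eqref{carl}. The weight $\tau^2e^{2\tau\psi}$ has a positive lower bound for $T/4\le t\le3T/4$, the weight $\tau^3e^{2\tau\psi}$ is bounded, and $\|\vp(t)\|_H$ is nondecreasing. Hence
\[
\|\vp(0)\|_H^2\le\frac2T\int_{T/4}^{3T/4}\|\vp(t)\|_H^2\le C\iint_{\om\times(0,T)}\vp^2.
\]
So $\vp|_{\om\times(0,T)}\mapsto-(u_0,\vp(0))_H$ is a well-defined linear functional of norm at most $C\|u_0\|_H$ on a subspace of $L^2(\om\times(0,T))$. Let $f$ represent it in the closure of that subspace. Then
\[
(u(T),\vp_T)_H=(u_0,\vp(0))_H+\iint_{\om\times(0,T)}f\vp=0\qquad\text{for every }\vp_T\in H.\qedhere
\]
\end{proof}

\begin{remark}
The proofs of Theorems \ref{T:reg} and \ref{T:main} apply on $(1/k,1)$ whenever $1/k<a_1$, with the same constants. One takes $V=H_0^1(1/k,1)$ and lets $\e\downarrow1/k$ in Step 2. For these $k$ this gives the auxiliary uniform estimate \cite[Theorem 4.1]{GYZ}, which we did not need. That estimate is stated there for every $k$, but some restriction is necessary, because $(1/k,1)$ does not meet $\om$ when $1/k\ge b$.
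\end{remark}

\section{Concluding Remarks}\label{S5}

The two parts of \cite{GYZ} can be separated. Under \eqref{ell} and \eqref{P}, the shape design approximation converges strongly because test functions are dense in the energy space. The one-dimensional Carleman estimate follows from the single inequality \eqref{key}: the choice \eqref{mu} gives the leading terms the right signs, and \eqref{unc} absorbs the rest. The argument covers the range $1\le\al<2$, which \cite{GYZ} does not treat, although estimates with other weights were already known there. Step 2 uses the fact that in one dimension $Lv\in L^2$ puts the flux $wv_x$ in $H^1$. We make no claim about Carleman estimates in higher dimensions, where approximating the domain may still be useful.

\end{document}
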